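# The Price of Asynchrony in Noisy Zeroth-Order Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that minimize a smooth, Lipschitz, non-convex cost on $\mathbb R^n$ from values whose noise has second moment at most $\sigma^2$. At each step agent $i$ is active with probability $p_i$, makes one query, and changes only its own $n_i$ coordinates. Let $\kappa=(\sum_i n_i/\sqrt{p_i})^2$. Suppose that $\epsilon$ is small and that an effective dimension is at least of order $\epsilon^{-2}$ times a logarithm. If the noise may depend on the past, we prove that finding an $\epsilon$-stationary point takes $\Omega(\kappa\sigma^2\epsilon^{-6})$ queries, even when the agents share all their information. The asynchronous residual-feedback method of Shen et al. attains this bound after retuning. The lower bound persists, divided by $\log^2(2/p_{\min})$, for one stationary zero-mean Gaussian noise process that is independent of the algorithm. For equal blocks, uniform activation, communicating agents and noise independent of the algorithm, the worst-case complexity is $\Theta(Nn^2\sigma^2\epsilon^{-6}/\log^2N)$. Synchronous agents need only $O(n^2\sigma^2\epsilon^{-6})$ queries under the same noise.

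## I. INTRODUCTION

In distributed learning, network resource allocation and multi-agent control, several agents often tune separate parts of a system whose cost can be measured but not differentiated [2]–[4]. Zeroth-order methods perturb the decision and correlate the perturbation with the measured cost [5]. If $Y_k$ is the value measured at $x_k+\mu u_k$, the residual-feedback estimator of [6] is $(Y_k-Y_{k-1})u_k/\mu$. It needs one query per step, but all agents must perturb their blocks together.

Shen, Zhang, Nivison, Bell and Zavlanos [1] removed this requirement. In their model one random agent $i$ is active at a time. It perturbs only its own block and uses
$$G_{\mu_i}(x_k)=\frac{Y_k-Y_{k-M}}{\mu_i}\,u_k, \tag{1}$$
where $k-M$ is its previous activation. For exact values and blocks of size $\bar n$, they proved $\mathbb E\|\nabla f(\tilde x)\|^2=O(\bar n^3T^{-1/3})$ at a random one of $T$ iterates. They also noted that the method extends to noise of bounded variance. The exponent is the same as for the synchronous method with noise, which leaves open whether asynchrony has an unavoidable cost.

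In (1), a measurement serves one agent instead of $N$. This loss looks easy to repair, since the agents could leave their perturbations in place and share their measurements. We show that the repair works for uncorrelated noise and that no repair works for general noise of bounded variance. The table gives the number of queries, in units of $L_1^3\Delta\sigma^2\epsilon^{-6}$, for equal blocks and uniform activation. Here $L_1$ is the smoothness constant and $\Delta$ is the initial gap.

| Noise | Synchronous | Asynchronous, all information shared |
|---|---|---|
| Independent of the algorithm, zero-mean, uncorrelated | $O(n^2)$ | $O(n^2)$ |
| Independent of the algorithm | $O(n^2)$ | $\Theta(Nn^2/\log^2N)$ |
| May depend on the past | $O(n^2)$ | $\Theta(Nn^2)$ |

The upper bounds need $\epsilon$ to be small relative to the noise level, with a threshold that depends on $N$ for the first two asynchronous entries. The lower bounds need small $\epsilon$, a Lipschitz constant of at least $\sqrt{L_1\Delta}$, and $n$ at least of order $L_1\Delta\epsilon^{-2}$ times a logarithm. Scalar blocks are allowed.

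For general block sizes and activation probabilities, the last entry becomes $\Theta(\kappa)$ with $\kappa=(\sum_in_i/\sqrt{p_i})^2$, and the estimator (1) attains it without communication. In this regime, no algorithm improves on the retuned method of [1] by more than a constant factor.

The reason for the lower bound is that a decision vector that changes one block at a time changes slowly. We construct costs on which every signal that identifies a descent direction is also slow. Noise that spreads its variance over all time scales up to $1/p_{\min}$ then masks these signals.

Randomized perturbations are known to tolerate biased and correlated noise [7]. Akhavan et al. [8] obtained the centralized bound $O(n^2\epsilon^{-6})$ under such noise, and Ye and Chang [9] obtained the same order for centralized stochastic residual feedback. Work on other asynchronous zeroth-order models gives upper bounds [3], [4], [10], [11]. Lower bounds for stationarity were proved for first-order oracles in [12], [13].

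The closest lower bound is that of Xia and Yuan [14]. Under a dimension condition like ours, they proved $\Omega(n\epsilon^{-4})$ for a centralized zeroth-order oracle with reusable samples. By [8], no centralized lower bound can produce the factor $N$ above. As in [14], our construction searches one workspace for many hidden directions. We also use a soft progress indicator as in [13], coordinatewise testing as in [15], and an information bound on selection as in [16]. Our Gaussian noise is a stationary version of the binary-tree mechanism from differential privacy [17], [18]. The new part of the construction is a switch between hidden directions that asynchronous agents cannot operate quickly.

Section II states the model. Section III proves the lower bounds, Section IV proves the upper bounds, and Section V lists what remains open.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Agent $i$ owns the block $x^i\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$. The agents start at $x_0=0$ and seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

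**Assumption 1.** The cost $f$ is $L_0$-Lipschitz, its gradient is $L_1$-Lipschitz, and $f(0)-\inf f\le\Delta$.

Let $\nabla_if$ be the gradient with all blocks except the $i$-th set to zero. For $u$ standard Gaussian on block $i$ and zero elsewhere, put $f_{\mu_i}(x)=\mathbb Ef(x+\mu_iu)$. Gaussian integration by parts and Jensen's inequality give the following standard facts.

**Lemma 1.** *Under Assumption 1, $\mathbb E[f(x+\mu_iu)u]=\mu_i\nabla_if_{\mu_i}(x)$ and $\|\nabla_if_{\mu_i}(x)-\nabla_if(x)\|^2\le L_1^2\mu_i^2n_i$.*

We use the model of [1], except that communication is unrestricted.

**Definition 1 (Asynchrony Model).** At step $k=0,\dots,T-1$, an agent $i_k$ is drawn independently, with $\mathbb P(i_k=i)=p_i>0$. It chooses a query $q_k$, receives $Y_k=f(q_k)+\xi_k$, and chooses $x_{k+1}$. Both $q_k$ and $x_{k+1}$ agree with $x_k$ outside block $i_k$.

A *protocol* makes these choices using random numbers and all activations and values seen so far by any agent. At the end it may output an arbitrary point $\hat x\in\mathbb R^n$. It *succeeds* if one of $x_0,\dots,x_T,\hat x$ is $\epsilon$-stationary.

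**Definition 2 (Noise).** The noise always satisfies $\mathbb E\xi_k^2\le\sigma^2$.

- It is *non-anticipating* if $\xi_k$ is generated before $i_k$ and the protocol's random numbers for step $k$ are drawn. It may depend on $f$ and on the past.
- It is *exogenous* if the whole sequence $(\xi_k)$ is generated in advance, independently of the activations and of the protocol's random numbers.

Exogenous noise is in particular non-anticipating.

**Remark 1.** Synchronous agents perturb all blocks at once and all receive the measured value. They correspond to the case $N=1$, $n_1=n$. As in [1], we compare methods by their number of queries.

The bounds involve the quantities
$$\kappa=\Big(\sum_{i=1}^N\frac{n_i}{\sqrt{p_i}}\Big)^2,\qquad d=\sqrt{\kappa p_{\min}},\qquad K=\frac{L_1\Delta}{\epsilon^2},\qquad \nu=\frac{L_1^2\sigma^2}{\epsilon^4},$$
where $p_{\min}=\min_ip_i$. The effective dimension $d$ is at most $n$. Under uniform activation, $d=n$ and $\kappa=Nn^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

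## III. LOWER BOUND CONSTRUCTION AND ANALYSIS

The hard cost contains $m$ search problems, and a stationary point must hold a key for each of them. A selector determines which problem is currently visible. Solving the visible problem exposes its key.

Write $x[j]$ for coordinate $j$ and $i(j)$ for its owner. Order the coordinates so that $p_{i(j)}$ is nondecreasing. A *register* is a set of coordinates with positive weights $\pi_j$ that sum to one. We use $m+2$ disjoint registers:

- The *selector* $\mathcal A$ consists of the first $\lfloor d/4\rfloor$ coordinates, with equal weights.
- The *keys* $\mathcal C_1,\dots,\mathcal C_m$ come next. Each has $\lfloor d/(4m)\rfloor$ coordinates, with equal weights.
- The *workspace* $\mathcal B$ consists of all remaining coordinates, with $\pi_j$ proportional to $p_{i(j)}^{-1/2}$.

The sum of $p_{i(j)}^{-1/2}$ over all coordinates is $\sqrt\kappa$. The coordinates outside $\mathcal B$ contribute at most $d/(2\sqrt{p_{\min}})=\sqrt\kappa/2$. Hence
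$$\pi_j^2\,p_{i(j)}\le 4/\kappa\quad\text{and}\quad \pi_j\le 2/d\qquad (j\in\mathcal B). \tag{2}$$

Let $\tau_j(x)=\tanh(x[j]/\sqrt{\pi_j})$. For a sign vector $v$ on a register, define $h_v(x)=\sum_j\pi_jv_j\tau_j(x)$, summed over that register. Also define $\varrho(x)=\sum_j\pi_j\log\cosh(x[j]/\sqrt{\pi_j})$, summed over all registers. Each of $|h_v|$, $\|\nabla h_v\|$, $\|\nabla^2h_v\|$ and $\|\nabla^2\varrho\|$ is at most one. So is the norm of $\nabla\varrho$ on any single register.

Assume $d\ge Cm$. By Hoeffding's inequality and a union bound, there are sign vectors $a_1,\dots,a_m$ on $\mathcal A$ with pairwise inner products at most $|\mathcal A|/4$. Fix them. Given sign vectors $v_l$ on $\mathcal B$ and $w_l$ on $\mathcal C_l$, put
$$r_l=h_{a_l},\qquad s_l=h_{v_l},\qquad y_l=h_{w_l}\qquad(l=1,\dots,m).$$

Fix a smooth nondecreasing function $\Lambda$ that vanishes exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. Set
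$$\Psi(t)=\Lambda(8t-5),\qquad \chi_l=\Lambda(5-8y_l)\,\Lambda\Big(1-\sum_{l'<l}(6-8y_{l'})_+^3\Big).$$
For $l\ne l'$ we have $r_l+r_{l'}\le\|a_l+a_{l'}\|_1/|\mathcal A|\le5/4$. Thus at most one $\Psi(r_l)$ is nonzero at any point. If $\chi_l\neq0$, then $y_l<5/8$ and $y_{l'}>5/8$ for all $l'<l$. Thus at most one $\chi_l$ is nonzero as well.

The normalized hard cost is
$$F=\varrho-\sum_{l=1}^m\Big[B_1\chi_lr_l+8\Psi(r_l)\big(s_l+\Psi(s_l)(1+y_l)\big)+B_2(4y_l-1)_+^3\Big]. \tag{3}$$

**Lemma 2.** *There are absolute constants $B_1,B_2,C_0$ such that, for all signs $(v_l,w_l)$:*

*(i) $F(0)-\inf F\le C_0m$, $\|\nabla F\|\le C_0\sqrt m$ and $\|\nabla^2F\|\le C_0$;*

*(ii) if $\|\nabla F(x)\|\le1/4$, then $y_l(x)\ge3/4$ for every $l$.*

*Proof.* Write $F=\varrho-H$.

(i) The gap bound follows from $F(0)=0$, $\varrho\ge0$ and $H\le Cm$.

Consider the three types of terms in (3). At any point, all but one term of the first type vanish together with their first two derivatives. The same holds for the second type. The two remaining terms have bounded gradients and Hessians in the variables $(r,s,y)$. For $\chi_l$, this holds because the numbers $t_{l'}=(6-8y_{l'})_+$ satisfy $\sum_{l'<l} t_{l'}^3\le1$ on its support, so that $t_{l'}\le1$ and $\sum_{l'<l} t_{l'}^4\le1$. The terms of the third type form a separable sum with bounded first and second partial derivatives.

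Each of these three pieces involves at most one function $h_v$ per register. The inner map therefore has a Jacobian of norm at most one, and its second derivatives contribute a block-diagonal matrix with bounded blocks. This bounds $\|\nabla^2F\|$. It also bounds $\nabla F$ by a constant on each of the $m+2$ registers.

(ii) Let $l$ be the first index with $y_l<3/4$. We claim that some register carries a sign vector $v$ such that $h_v<3/4$ and $\partial_jH=c_j\partial_jh_v$, with $c_j\ge8$ for all $j$ in that register.

If $y_l\ge1/2$, take $v=w_l$. Then $c_j\ge12B_2-CB_1\ge8$ when $B_2$ is large enough relative to $B_1$.

If $y_l<1/2$, then $\chi_l=1$, the other $\chi_{l'}$ vanish, and all of them are locally independent of $y_l$. There are three cases.

- If $r_l<3/4$, take $v=a_l$. Since $\partial_jr_{l'}=\pm\partial_jr_l$, we get $c_j\ge B_1-24\|\Psi'\|_\infty$. Choose $B_1=8+24\|\Psi'\|_\infty$.
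- If $r_l\ge3/4$ and $s_l<3/4$, take $v=v_l$. Then $c_j=8(1+\Psi'(s_l)(1+y_l))\ge8$.
- If $r_l\ge3/4$ and $s_l\ge3/4$, take $v=w_l$. Then $c_j\ge8\Psi(r_l)\Psi(s_l)=8$.

This proves the claim. On the chosen register put $t_j=v_j\tau_j$. Then
$$\partial_jF=-\sqrt{\pi_j}\,v_j\big[c_j(1-t_j^2)-t_j\big].$$
The bracket is at least one for $t_j\in[-1,7/8]$, because the concave function $8(1-t^2)-t$ equals one at both endpoints. Let $W$ be the total weight of these coordinates. From $-W+\frac78(1-W)\le h_v<\frac34$ we get $W>1/15$. Hence $\|\nabla F\|>1/4$. ∎

We next define two noises with second moment at most $\bar\sigma^2$, where $\bar\sigma\ge16$.

*Noise (a).* Let $\zeta_k$ be independent $\mathcal N(0,\bar\sigma^2/4)$ variables, and put
$$\xi_k=\zeta_k+8\sum_l\Psi(r_l(x_k))\,s_l(x_k).$$
The second term is at most $8$ in absolute value. It depends on the current decision and not on the query, so this noise is non-anticipating.

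*Noise (b).* Let $D=\lceil\log_2(1/p_{\min})\rceil$, and let $g_{b,t}$ be independent standard Gaussians for $0\le b\le D$ and $t\in\mathbb Z$. Put
$$\xi_k=\zeta_k=\frac{\bar\sigma}{\sqrt{D+1}}\sum_{b=0}^D2^{-b/2}\sum_{t=k-2^b+1}^kg_{b,t}. \tag{4}$$
This noise is exogenous, stationary, zero-mean and Gaussian, with variance $\bar\sigma^2$. Its values at least $2/p_{\min}$ steps apart are independent.

In both cases let $\Sigma$ be the covariance matrix of $(\zeta_0,\dots,\zeta_{T-1})$. For $j\in\mathcal B$, define $\psi_{lj}=\Psi(r_l)\tau_j$ and
$$z_k^{lj}=\begin{cases}\psi_{lj}(q_k)-\psi_{lj}(x_k)&\text{under noise (a)},\\ \psi_{lj}(q_k)&\text{under noise (b)}.\end{cases}$$
The sequence $z^{lj}\in\mathbb R^T$ is the signal that carries the sign $v_{lj}$. We measure the *effort* spent on problem $l$ by
$$E_l=\sum_{j\in\mathcal B}\pi_j^3\,(z^{lj})^\top\Sigma^{-1}z^{lj}.$$
The next lemma is the only place where asynchrony is used.

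**Lemma 3.** *Let $\gamma=1$ under noise (a) and $\gamma=(D+1)^2$ under noise (b). Every protocol satisfies*
$$\sum_{l=1}^m\mathbb EE_l\le \frac{C\gamma T}{\kappa\bar\sigma^2}.$$

*Proof.* Fix $j\in\mathcal B$ and let $\psi_j=(\psi_{lj})_{l\le m}$, so that $\|\psi_j\|_1\le1$. Let $\omega_i$ be the fraction of the selector owned by agent $i$.

Suppose that $x$ and $x'$ differ only in block $i$. Each $r_l$ changes by at most $2\omega_i$, and at most two indices $l$ have $\Psi(r_l)\ne0$ at one of the two points. Therefore
$$\|\psi_j(x)-\psi_j(x')\|_1\le e_j(i):=2\cdot\mathbf 1\{i=i(j)\}+4\|\Psi'\|_\infty\,\omega_i.$$
Every owner of a selector coordinate has activation probability at most $p_{i(j)}$. Hence
$$\mathbb E\sum_{k<T}e_j(i_k)\le CTp_{i(j)}. \tag{5}$$

Under noise (a), $\Sigma=\bar\sigma^2I/4$ and $\sum_l\|z^{lj}\|^2\le2\sum_ke_j(i_k)$.

Under noise (b), follow the path $x_0,q_0,x_1,\dots,q_{T-1}$. It starts with $\psi_j(x_0)=0$, and step $k$ changes block $i_k$ at most twice. A final return of $\psi_j$ to zero at most doubles its variation. So, after extending the signals by zero,
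$$\sum_l\sum_{k\in\mathbb Z}|z^{lj}_{k+1}-z^{lj}_k|\le4\sum_ke_j(i_k),\qquad\sum_l\sum_k|z_k^{lj}|\le T.$$
We apply Lemma 6 of the Appendix and use $2^{-D}\le p_{i(j)}$.

In both cases, (5) gives
$$\mathbb E\sum_l(z^{lj})^\top\Sigma^{-1}z^{lj}\le C\gamma Tp_{i(j)}/\bar\sigma^2.$$
Multiply by $\pi_j^3$, sum over $j$, and use (2). ∎

We now show that success requires constant effort on every problem. From here on, all entries of the $v_l$ and $w_l$ are independent uniform signs.

**Lemma 4.** *Let $\theta=10^{-5}$ and suppose $d\ge Cm\log(2T+2)$. Let $\mathcal S$ be the event that $\|\nabla F\|\le1/4$ at one of $x_0,\dots,x_T,\hat x$. Under either noise, $\mathbb P(\mathcal S,\ E_l\le\theta)\le1/4$ for every $l$.*

*Proof.* Call a point *revealing* if $s_l>5/8$ or $y_l>1/4$ there. Obtain $F^{(l)}$ from (3) by replacing $y_l$ and $\Psi(s_l)$ with zero. Then $F^{(l)}=F$ at every non-revealing point. The function $F^{(l)}$ does not depend on $w_l$, and it depends on $v_l$ only through $-8\Psi(r_l)s_l$.

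Write $\Sigma=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular. Consider an auxiliary run with the same randomness and noise rule, in which $F^{(l)}$ replaces $F$. Stop this run just before answering $q_k$ if
$$\sum_j\pi_j^3\sum_{t\le k}(\Gamma^{-1}z^{lj})_t^2>\theta. \tag{6}$$
The left side is determined before the answer is given.

On $\mathcal S$, Lemma 2 shows that the list $x_0,q_0,x_1,\dots,x_T,\hat x$ of the real run contains a revealing point. If also $E_l\le\theta$, the auxiliary run produces the same list up to and including the first such point. Indeed, the earlier answers agree, and the left side of (6) is a partial sum of $E_l$. It therefore suffices to bound the probability that the auxiliary list, which has at most $2T+2$ points, contains a revealing point.

That list is independent of $w_l$. By Hoeffding's inequality, it contains a point with $y_l>1/4$ with probability at most $(2T+2)e^{-|\mathcal C_l|/32}\le0.09$.

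To treat $s_l$, condition on the activations, the protocol's random numbers and all signs except $v:=v_l$. Let $\mathcal Y$ be the sequence of answers in the auxiliary run. They have the form
$$Y_k=\beta_k-8\sum_j\pi_jv_jz_k^{lj}+\zeta_k,$$
where $\beta_k$ and $z_k^{lj}$ are functions of $Y_0,\dots,Y_{k-1}$.

Given $v$ and the earlier answers, $(\Gamma^{-1}Y)_k$ is Gaussian with variance one. Flipping $v_j$ changes its mean by $\pm16\pi_j(\Gamma^{-1}z^{lj})_k$. The mutual information $I(v_j;\mathcal Y\mid v_{-j})$ is at most the average relative entropy between the laws of $\mathcal Y$ before and after this flip. The chain rule for relative entropy and the stopping rule (6) thus give
$$\sum_j\pi_jI(v_j;\mathcal Y\mid v_{-j})\le128\,\theta. \tag{7}$$

Let $J$ be the index of a point in the list that maximizes $s_l$. Since the signs are independent,
$$I(v_j;\mathcal Y,J)\le I(v_j;\mathcal Y,J\mid v_{<j})\le I(v_j;\mathcal Y\mid v_{-j})+I(v_j;J\mid\mathcal Y,v_{<j}).$$
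The last terms sum over $j$ to at most $\log(2T+2)$. By (2) and (7),
$$\sum_j\pi_jI(v_j;\mathcal Y,J)\le128\,\theta+\frac2d\log(2T+2)\le0.005.$$

The maximizing point is a function of $(\mathcal Y,J)$, and $|\tau_j|\le1$. Pinsker's and Jensen's inequalities now yield
$$\mathbb E\max s_l\le\sum_j\pi_j\,\mathbb E\big|\mathbb E[v_j\mid\mathcal Y,J]\big|\le\Big(2\sum_j\pi_jI(v_j;\mathcal Y,J)\Big)^{1/2}\le0.1.$$
The maximum is nonnegative because $s_l(x_0)=0$. By Markov's inequality, it exceeds $5/8$ with probability at most $0.16$. The two probabilities sum to at most $1/4$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$L_0^2\ge L_1\Delta,\qquad\min\{K,\nu\}\ge C,\qquad d\ge CK\log(\kappa\nu). \tag{8}$$

*(a) If $T\le c\,\kappa K\nu$, then for every protocol there are a cost satisfying Assumption 1 and a non-anticipating noise under which it succeeds with probability at most $1/2$.*

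*(b) If $T\le c\,\kappa K\nu/\log^2(2/p_{\min})$, the same holds with the stationary Gaussian noise (4) of variance $\sigma^2$.*

*Proof.* Put
$$m=\Big\lfloor \frac K{16C_0^2}\Big\rfloor,\qquad\lambda=\frac{16C_0\epsilon^2}{L_1},\qquad f(x)=\lambda F(4\epsilon x/\lambda).$$
By Lemma 2, $f$ is $L_1$-smooth and has gap at most $\lambda C_0m\le\Delta$. Its Lipschitz constant is at most $4\epsilon C_0\sqrt m\le\sqrt{L_1\Delta}\le L_0$.

Rescaling turns a protocol for $f$ into a protocol for $F$ with noise level $\bar\sigma=\sigma/\lambda=\sqrt\nu/(16C_0)$, and success becomes the event $\mathcal S$. Condition (8) gives $m\ge K/(32C_0^2)$ and $\bar\sigma\ge16$. Since $T\le\kappa K\nu$ and $K\le d\le\sqrt\kappa$, it also gives the dimension condition of Lemma 4.

By Lemma 3, some $l$ has $\mathbb EE_l\le C\gamma T/(m\kappa\bar\sigma^2)$. This is at most $\theta/4$ when $c$ is small. For that $l$, Lemma 4 and Markov's inequality give
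$$\mathbb P(\mathcal S)\le\mathbb P(\mathcal S,\ E_l\le\theta)+\mathbb P(E_l>\theta)\le\tfrac12.$$
This probability is an average over the signs, so the bound holds for some fixed choice of them. ∎

On these instances every iterate has $\mathbb E\|\nabla f(x_k)\|^2\ge\epsilon^2/2$. Theorem 1 therefore also applies to the performance measure of [1].

## IV. ALGORITHM DESIGN AND ANALYSIS

We first tune the method of [1] so that it matches Theorem 1(a). Throughout this section we assume
$$0<\epsilon\le\min\{\sqrt{L_1\Delta},\ L_0,\ \sigma L_1/L_0\}, \tag{9}$$
which implies $K\ge1$ and $\nu\ge L_0^2/\epsilon^2\ge1$. Set
$$\eta=\frac1{320L_1\kappa\nu},\qquad\alpha_i=\frac\eta{p_i},\qquad\mu_i^2=\frac{\epsilon^2}{4L_1^2\sqrt{\kappa p_i}}.$$
These choices give
$$L_1^2\sum_i\mu_i^2n_i=\frac{\epsilon^2}4,\qquad\sum_i\frac{p_i\alpha_i^2n_i}{\mu_i^2}=\frac{4\eta^2L_1^2\kappa}{\epsilon^2}. \tag{10}$$

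**Algorithm 1** (asynchronous residual feedback [1]). When agent $i$ is active at step $k$:

1. It draws a standard Gaussian $u_k$ on its block and queries $q_k=x_k+\mu_iu_k$.
2. If it has been active before, it sets $x_{k+1}=x_k-\alpha_iG_{\mu_i}(x_k)$ using (1). Otherwise $x_{k+1}=x_k$.
3. It stores $Y_k$.

Let $\mathcal F_k$ contain everything generated before $i_k$, including $\xi_k$. Let $\delta_k=x_{k+1}-x_k$, and let $A_k$ be the set of agents active before step $k$. Lemma 1 and (10) give
$$\mathbb E[\delta_k\mid\mathcal F_k]=-\eta\bar g_k,\qquad\bar g_k=\sum_{i\in A_k}\nabla_if_{\mu_i}(x_k),\qquad\|\bar g_k\|\le2L_0. \tag{11}$$
The next lemma plays the role of Lemma 4 of [1], but has no factor that grows with $k$.

**Lemma 5.** *Under Assumption 1, (9) and non-anticipating noise, $\mathbb E\|\delta_k\|^2\le\eta\epsilon^2/(4L_1)$ for all $k$.*

*Proof.* Let $k_i$ be the last activation of agent $i$ before step $k$, with $k_i=0$ if there is none. Put $Z_k^i=x_k-x_{k_i}$. We prove the lemma by induction, together with the bound $\mathbb E\|Z_k^i\|^2\le\epsilon^2/L_1^2$ for all $i$. That bound is trivial at $k=0$. Suppose that it holds at step $k$.

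If $i_k=i\in A_k$, then
$$|Y_k-Y_{k_i}|\le|\xi_k|+|\xi_{k_i}|+L_0\|Z_k^i\|+L_0\mu_i\|u_k\|+L_0\mu_i\|u_{k_i}\|.$$
The event that the last activation was at time $t$ depends only on $i_t,\dots,i_{k-1}$. It is therefore independent of $\xi_t$, and conditionally on it $u_t$ is standard Gaussian on block $i$. Using $\mathbb E\|u_k\|^4=n_i(n_i+2)$, we obtain
$$\mathbb E[\|\delta_k\|^2\mid i_k=i]\le\frac{5\alpha_i^2n_i}{\mu_i^2}\Big[2\sigma^2+\frac{L_0^2\epsilon^2}{L_1^2}+L_0^2\mu_i^2(2n_i+2)\Big]\le\frac{20\alpha_i^2n_i\sigma^2}{\mu_i^2},$$
where the last step uses (9) and (10). Averaging over $i$ gives $\mathbb E\|\delta_k\|^2\le80\eta^2\kappa\nu\epsilon^2=\eta\epsilon^2/(4L_1)$.

Next, $Z^i_{k+1}=\mathbf 1\{i_k\ne i\}Z_k^i+\delta_k$. By (11), the conditional mean of $\mathbf 1\{i_k\ne i\}\delta_k$ has norm at most $2\eta L_0$. Expanding the square and applying Young's inequality,
$$\mathbb E\|Z^i_{k+1}\|^2\le\Big(1-\frac{p_i}2\Big)\mathbb E\|Z^i_k\|^2+\frac{8\eta^2L_0^2}{p_i}+\frac{\eta\epsilon^2}{4L_1}.$$
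Since $\kappa\ge1/p_i$, we have $\eta\le p_i/(320L_1\nu)$. Together with $L_0^2\le\nu\epsilon^2$, this bounds the sum of the last two terms by $p_i\epsilon^2/(2L_1^2)$, which closes the induction. ∎

**Theorem 2.** *Under Assumption 1, (9) and any non-anticipating noise, Algorithm 1 satisfies*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2\qquad\text{for all }T\ge2560\,\kappa K\nu.$$

*Proof.* Smoothness, (11) and Lemma 5 give
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac\eta2\mathbb E\|\nabla f(x_k)\|^2+\frac\eta2\mathbb E\|\nabla f(x_k)-\bar g_k\|^2+\frac{\eta\epsilon^2}8.$$
By Lemma 1 and (10),
$$\|\nabla f(x_k)-\bar g_k\|^2\le\epsilon^2/4+L_0^2\,\mathbf 1\{|A_k|<N\}.$$
Also $\sum_k\mathbb P(|A_k|<N)\le\sum_i1/p_i\le\kappa$. Summing over $k$ yields
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta}{\eta T}+\frac{L_0^2\kappa}T+\frac{\epsilon^2}2.$$
Each of the first two terms is at most $\epsilon^2/4$. ∎

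For equal blocks and uniform activation, the resulting rate is $O(N\bar n^{2/3}T^{-1/3})$ for large $T$. The case $N=1$ gives the synchronous entries of the table.

We next show that the logarithm in Theorem 1(b) cannot be removed, and that correlation in the noise is essential. For this purpose the agents share their measurements and replace the single residual in (1) by a weighted sum of residuals.

**Theorem 3.** *Let $N\ge2$, $p_i=1/N$ and $n_i=\bar n$. Suppose that Assumption 1 and (9) hold and that the noise is exogenous. There are protocols that succeed with probability at least $2/3$ within $C\kappa'K\nu$ steps, where:*

*(a) $\kappa'=Nn^2/\log^2N$, if $\epsilon\le\sigma L_1/(L_0\sqrt{\log N})$;*

*(b) $\kappa'=n^2$, if the noise is zero-mean and uncorrelated and $\epsilon\le\sigma L_1/(L_0\sqrt{N\log N})$.*

*Proof.* Let $\mu=\epsilon/(20L_1\sqrt n)$ and $B=\lceil N\log N\rceil$. Let $f_\mu(x)=\mathbb Ef(x+\mu U)$ with $U\sim\mathcal N(0,I_n)$.

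The protocol works in batches around a common base point $\bar x$, initially $0$. An active agent $i$ draws a fresh standard Gaussian $u$ on its block, queries with its block set to $\bar x^i+\mu u$, and keeps the query as the new decision. A batch first waits until every agent has been active, which takes $O(B)$ steps in expectation. It then runs for $B+2N$ further steps, numbered $t=1-N,\dots,B+N$. Given the activations, each $q_t$ has the law of $\bar x+\mu U$.

Take $b_s=1/s$ in case (a) and $b_s=1$ in case (b). Define
$$(\mathcal HY)_t=\sum_{s=1}^Nb_s(Y_{t+s}-Y_{t-s}),\qquad G=\frac1{\mu A}\sum_{t=1}^B(\mathcal HY)_t\,u_t,\qquad A=\frac BN\sum_{s=1}^Nb_s\Big(1-\frac1N\Big)^s.$$

Condition on the noise sequence and on the earlier batches. Then $\mathbb E[Y_{t-s}u_t]=0$. The perturbation $u_t$ is still in place at time $t+s$ with probability $(1-1/N)^s$. Gaussian integration by parts therefore gives
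$$\mathbb E[Y_{t+s}u_t]=\frac\mu N\Big(1-\frac1N\Big)^s\nabla f_\mu(\bar x).$$
Hence $G$ is an unbiased estimate of $\nabla f_\mu(\bar x)$.

To bound its second moment, write $Y_t=f_\mu(\bar x)+\phi_t+\xi_t$. The filter $\mathcal H$ removes the constant. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ [19], so $\mathbb E\phi_t^4\le C\mu^4L_0^4$. The noise is independent of the $u_t$ and of the batch times. Applying the Cauchy–Schwarz inequality to the part involving $\phi$, we get
$$\mu^2A^2\,\mathbb E\|G\|^2\le2\bar n\,\mathbb E\|\mathcal H\xi\|^2+C\bar nB^2\|\mathcal H\|^2\mu^2L_0^2. \tag{12}$$

In case (a), $\|\mathcal H\|\le2\sup_\vartheta|\sum_{s\le N}\sin(s\vartheta)/s|$, and these sine sums are bounded uniformly in $N$ [20, Ch. II]. Also $B\mu^2L_0^2\le C\sigma^2$. The right side of (12) is thus at most $C\bar nB\sigma^2$, while $A\ge B\log N/(4N)$.

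In case (b), $\mathbb E\|\mathcal H\xi\|^2\le2NB\sigma^2$, $\|\mathcal H\|\le2N$ and $NB\mu^2L_0^2\le C\sigma^2$. The right side of (12) is thus at most $C\bar nNB\sigma^2$, while $A\ge B/4$.

In both cases, $\mathbb E\|G\|^2\le V:=C\kappa'\nu\epsilon^2/B$. After each batch, replace $\bar x$ by $\bar x-\epsilon^2G/(100L_1V)$. The function $f_\mu$ is $L_1$-smooth and has gap at most $2\Delta$. Over $R$ batches, the descent inequality bounds the average of $\mathbb E\|\nabla f_\mu(\bar x)\|^2$ by
$$\frac{200KV}R+\frac{\epsilon^2}{200}.$$
This is at most $\epsilon^2/100$ for $R=\lceil4\cdot10^4KV/\epsilon^2\rceil$.

In a uniformly chosen batch, the decision $q_1$ then satisfies $\mathbb E\|\nabla f(q_1)\|\le\epsilon/10+2L_1\mu\sqrt n=\epsilon/5$. The expected number of steps is $O(RB)=O(\kappa'K\nu)$. Stop the protocol at ten times this expectation. By Markov's inequality, it fails with probability at most $1/5+1/10<1/3$. ∎

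Let $T_{\rm na}$ be the least $T$ for which one protocol succeeds with probability at least $2/3$ for every cost satisfying Assumption 1 and every non-anticipating noise. Define $T_{\rm ex}$ in the same way for exogenous noise. Theorem 2 with accuracy $\epsilon/2$ gives success probability at least $3/4$. Combining this with Theorems 1 and 3 proves the following.

**Corollary 1.** *Under (8) and (9),*
$$T_{\rm na}=\Theta\bigg(\Big(\sum_{i=1}^N\frac{n_i}{\sqrt{p_i}}\Big)^2\,\frac{L_1^3\Delta\sigma^2}{\epsilon^6}\bigg),\qquad\frac{c\,T_{\rm na}}{\log^2(2/p_{\min})}\le T_{\rm ex}\le T_{\rm na}.$$
*If the hypotheses of Theorem 3(a) also hold, then*
$$T_{\rm ex}=\Theta\bigg(\frac{Nn^2}{\log^2N}\cdot\frac{L_1^3\Delta\sigma^2}{\epsilon^6}\bigg).$$

The bound in [1] depends on the activation distribution through $p_{\min}$. Corollary 1 shows that the relevant quantity under noise is $\kappa$. By Hölder's inequality, $\kappa\ge(\sum_in_i^{2/3})^3$, with equality when $p_i$ is proportional to $n_i^{2/3}$. For equal blocks, no activation distribution therefore brings $\kappa$ below $Nn^2$. On the other hand, if the other agents have probabilities of order $1/N$, one agent can have probability as small as $N^{-3}$ without changing the order of $\kappa$.

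## V. CONCLUSIONS

Under conditions (8) and (9), retuned asynchronous residual feedback is minimax optimal for non-anticipating noise. It is within a factor $O(\log^2(2/p_{\min}))$ of optimal for exogenous noise. Both comparisons are against protocols with unlimited communication. For equal blocks and uniform activation, asynchrony multiplies the number of queries by a factor of order $N$ in the first case and of order $N/\log^2N$ in the second.

Three cases are not settled here. The lower bounds need a large effective dimension, so they do not determine the rate as $\epsilon\to0$ with $n$ fixed. They also need noise, and do not apply to the exact values treated in the main theorem of [1]. Finally, Theorem 3 uses shared measurements, and we do not know whether agents that cannot communicate can gain the factor $\log^2N$ under exogenous noise.

## APPENDIX

**Lemma 6.** *Let $\Sigma$ be the covariance matrix of $(\zeta_0,\dots,\zeta_{T-1})$ in (4). For every $z\in[-1,1]^T$, extended by zero to $\mathbb Z$,*
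$$z^\top\Sigma^{-1}z\le\frac{D+1}{\bar\sigma^2}\Big(\frac D2\sum_{k\in\mathbb Z}|z_{k+1}-z_k|+2^{-D}\sum_k|z_k|\Big).$$

*Proof.* Let $S$ be the delay operator, $(Sz)_k=z_{k-1}$. Put $M_b=2^{-b}\sum_{t=0}^{2^b-1}S^t$ and $\sigma_0=\bar\sigma/\sqrt{D+1}$. On $\{0,\dots,T-1\}$, equation (4) reads
$$\zeta=\mathcal Lg:=\sigma_0\sum_{b=0}^D2^{b/2}M_bg_b.$$
Thus $\Sigma=\mathcal L\mathcal L^\top$, and the term $b=0$ makes $\Sigma$ invertible. Since $\mathcal L^\top\Sigma^{-1}\mathcal L$ is an orthogonal projection, any representation $z=\mathcal L\varphi$ gives $z^\top\Sigma^{-1}z\le\|\varphi\|^2$.

We have $M_0=I$ and $M_b-M_{b+1}=\frac12M_b(I-S^{2^b})$. By telescoping, $z=\mathcal L\varphi$ for
$$\varphi_b=\frac{2^{-b/2}}{2\sigma_0}(I-S^{2^b})z\quad(b<D),\qquad\varphi_D=\frac{2^{-D/2}}{\sigma_0}z.$$
Because $|z_k|\le1$,
$$\|(I-S^{2^b})z\|^2\le2\|(I-S^{2^b})z\|_1\le2^{b+1}\sum_k|z_{k+1}-z_k|.$$
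Hence $\|\varphi_b\|^2\le\sum_k|z_{k+1}-z_k|/(2\sigma_0^2)$ for $b<D$, and $\|\varphi_D\|^2\le2^{-D}\sum_k|z_k|/\sigma_0^2$. Summing over $b$ proves the lemma. ∎
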